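\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\RR}{\mathbf R}
\newcommand{\CC}{\mathbf C}
\newcommand{\Sp}{\mathbb S}
\newcommand{\SI}{\mathbf S}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\XX}{\mathcal X}
\newcommand{\AAA}{\mathcal A}
\newcommand{\EE}{\mathcal E}
\newcommand{\LL}{\mathcal L}
\newcommand{\matr}{\boldsymbol M}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\st}{\textnormal{s.t.}}

\begin{document}

\title{When Is the Convex Relaxation of\\ Tensor Principal Component Analysis Exact?}
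\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jiang, Ma and Zhang relaxed the tensor principal component analysis (PCA) problem to a semidefinite program and to a nuclear norm penalty model. They observed that both return a rank-one solution on nearly all random instances. We determine, up to absolute constants, the range in which this persists for large tensors. For a Gaussian super-symmetric tensor of order $2d$ and dimension $n$, the transition occurs at $d\asymp n^2/\log\log n$. Above it, with high probability, the semidefinite program has a unique solution and this solution is of rank one. Below it, with high probability, neither model has a rank-one solution. For $d\ge n\log^2n$ below the threshold, the relaxation overestimates the optimum by a factor $\exp(\Theta(n^2/d))$. More generally, for all $n$ and $d$, the sum-of-squares hierarchy is exact with high probability at level $O(d+n\sqrt{d/\log\log d})$. This level is linear in the dimension for every fixed order, and it is optimal whenever $d$ is at least a fixed power of $n$.
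\end{abstract}

\section{Introduction}

The leading principal component of a super-symmetric tensor $\FF$ of order $2d$ and dimension $n$ is a solution of
\begin{equation}\label{pca}
\lambda^*=\max_{x\in\RR^n,\ |x|=1}f(x),\qquad f(x)=\FF\bullet x^{\otimes 2d}.
\end{equation}
This problem also defines the largest Z-eigenvalue of $\FF$, and it is NP-hard already for $d=2$. Jiang, Ma and Zhang~\cite{JMZ} unfold a tensor $\XX$ in the space $\SI^{n^{2d}}$ of super-symmetric tensors into an $n^d\times n^d$ matrix $\matr(\XX)$. They prove that $\XX$ has rank one exactly when $\matr(\XX)$ does. With $F=\matr(\FF)$, this leads them to the semidefinite program (SDP)
\begin{equation}\label{sdp}
\max\ \tr(FX)\quad\st\quad\tr(X)=1,\ \ \matr^{-1}(X)\in\SI^{n^{2d}},\ \ X\succeq0,
\end{equation}
and to the nuclear norm penalty model with parameter $\rho>0$,
\begin{equation}\label{nnp}
\max\ \tr(FX)-\rho\|X\|_*\quad\st\quad\tr(X)=1,\ \ \matr^{-1}(X)\in\SI^{n^{2d}}.
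\end{equation}
A rank-one optimal solution of either model solves \eqref{pca}. In their experiments $\FF$ is the symmetrization of a tensor with independent standard normal entries, which we call a \emph{Gaussian tensor}. The solution was of rank one almost every time. Nie and Wang~\cite{NW} made the same observation. The purpose of this paper is to find the pairs $(n,d)$ for which it is asymptotically true.

The known negative results concern tensors of small order. For fixed $d$ and large $n$, the value of such relaxations far exceeds the true maximum; see Hopkins, Shi and Steurer~\cite{HSS}, Bhattiprolu, Guruswami and Lee~\cite{BGL}, and~\cite{HKPRSS} for higher levels. The bound in~\cite{BGL} allows the order to grow, but it gives no information once the order reaches $n$.

The known positive results concern the sum-of-squares hierarchy, whose levels are indexed by $k\ge d$ and whose lowest level is \eqref{sdp}. For fixed order, Fang and Fawzi~\cite{FF} bound its relative error by $O(n^2/k^2)$. For fixed order and dimension, the worst-case rate is now known to be $k^{-4}$~\cite{BGH}. A generic instance is solved exactly at some finite level~\cite{Marshall,Nie}, and Huang~\cite{Huang} gives an explicit bound on that level which is exponential in the conditioning of the instance. The closest work on random instances is by Baldi, Kozhasov and Slot~\cite{BKS}. Building on Bach and Rudi~\cite{BR}, they estimate the error for Gaussian forms when $n$ and $d$ are fixed and $k\to\infty$. None of these results gives exactness at a level polynomial in $n$ and $d$.

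We prove that, with high probability,
\[
\text{\eqref{sdp} has a rank-one solution if }\ d\ge\frac{Cn^2}{\log\log n},\qquad\text{and has none if }\ d\le\frac{cn^2}{\log\log n}
\]
(Theorem~\ref{thm:threshold}). This follows from a result on the whole hierarchy. The first exact level is at most of order
\[
d+n\sqrt{d/\log\log d}
\]
for all $n$ and $d$ (Theorem~\ref{thm:exact}), and it is of this order whenever $d$ is at least a fixed power of $n$ (Theorem~\ref{thm:level}). In particular, for every fixed order, level $O(n)$ computes $\lambda^*$ with no error. We also find the size of the gap below the threshold (Theorem~\ref{thm:gap}).

The iterated logarithm has a simple interpretation. Polynomials of degree $k$ resolve the sphere down to distance $n/k$, whereas $f$ varies at distance $1/\sqrt d$. The unresolved fluctuations of $f$ are worth $\sqrt n\exp(\Theta(n^2d/k^2))$ to the relaxation, while $\lambda^*$ is of order $\sqrt{n\log d}$. These balance when $n^2d/k^2\asymp\log\log d$. To obtain exactness up to this point, every high peak of $f$ must be certified without any loss. For that we use a stable form of the rank-one equivalence of~\cite{JMZ}.

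We now fix the notation. Throughout, $n,d\ge2$, and $L(t)=\log\log(t+16)\ge1$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $n+d\to\infty$, uniformly in the stated range of parameters. We write $x\cdot y$ and $\AAA\bullet\mathcal B$ for the bilinear products of vectors and tensors, also over $\CC$. The Euclidean norm is $|x|$ for vectors and $\|\AAA\|$ for tensors. The real unit sphere $\Sp\subset\RR^n$ carries the uniform probability measure, and $\|\cdot\|_\infty$ is the maximum norm on $\Sp$. By monotonicity of the surface area of convex bodies, a ball of radius $s$ meets $\Sp$ in a set of measure at most $s^{n-1}$.

Let $V_k$ be the space of forms of degree $k$, regarded as functions on $\Sp$, and let $N_k=\dim V_k=\binom{n+k-1}{k}$. Let $\Sigma_k\subset V_{2k}$ be the cone of sums of squares of elements of $V_k$. Then $V_k\subset V_{k+2}$ and $\Sigma_k\subset\Sigma_{k+1}$. The value of the hierarchy at level $k\ge d$ is
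\[
v_k=\min\{\lambda:\ \lambda-f\in\Sigma_k\}\ \ge\ \lambda^*.
\]
By semidefinite duality, $v_d$ is the optimal value of \eqref{sdp}. As a function of $\FF$, each $v_k$ is sublinear and at most $\|\FF\|$, hence $1$-Lipschitz. The same holds for $\lambda^*$.

A Gaussian tensor is a standard Gaussian vector in $\SI^{n^{2d}}$, so $\E f(x)f(y)=(x\cdot y)^{2d}$. We use the Dudley and Sudakov--Fernique inequalities and the following two facts~\cite{LT}. A $1$-Lipschitz function of $\FF$ exceeds its mean by $s$ with probability at most $e^{-s^2/2}$. If $\Prob(\FF\in K)\ge1/2$, then
\begin{equation}\label{borell}
\Prob(\dist(\FF,K)>s)\le e^{-s^2/2}.
\end{equation}
We also use two classical results on forms. By Banach's theorem~\cite{Banach}, a real symmetric multilinear form attains its largest absolute value over unit vectors when all its arguments coincide. By Kellogg's inequality~\cite{Kellogg}, a form $p$ of degree $k$ satisfies $|\nabla p|\le k\|p\|_\infty$ on the unit ball.

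\section{Stability of the Rank-One Equivalence}

We need to know that a super-symmetric tensor is nearly of rank one if its unfolding is, with constants that depend on neither $n$ nor $d$. This follows from the product test of Harrow and Montanaro~\cite{HM}. Since we need real factors, we include the short induction of Soleimanifar and Wright~\cite{SW}.

Let $\AAA\in(\RR^n)^{\otimes d}$ be a unit tensor. Let $\omega(\AAA)$ be the maximum of $(\AAA\bullet x^1\otimes\cdots\otimes x^d)^2$ over real unit vectors. Let $\pi(\AAA)$ be the squared norm of the projection of $\AAA\otimes\AAA$ onto the tensors that are invariant under each of the $d$ index transpositions $(i,\,d+i)$.

\begin{lemma}\label{lem:product}
We have $1-\omega(\AAA)^2\le4(1-\pi(\AAA))$.
\end{lemma}

\begin{proof}
Both sides vanish for $d=1$. For $d>1$, take a singular value decomposition $\AAA=\sum_i\sqrt{p_i}\,a_i\otimes\AAA_i$ with $p_1$ largest. After projection, the terms of $\AAA\otimes\AAA$ belonging to distinct unordered pairs $\{i,j\}$ are orthogonal. The term $\{i,i\}$ has squared norm $p_i^2\pi(\AAA_i)$, and the term $\{i,j\}$ with $i\ne j$ has squared norm at most $p_ip_j$. By induction,
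\[
1-\pi(\AAA)\ge\frac{1-\sum_ip_i^2}2+p_1^2(1-\pi(\AAA_1))\ge\frac{1-p_1^2}4+\frac{p_1^2(1-\omega(\AAA_1)^2)}4 .
\]
The claim follows because $\omega(\AAA)\ge p_1\omega(\AAA_1)$.
\end{proof}

\begin{proposition}\label{prop:stable}
Let $0<\varepsilon<1$ and $\GG\in\SI^{n^{2d}}$ with $\|\GG\|\le1+\varepsilon$. If $\matr(\GG)$ has an eigenvalue at least $1-\varepsilon$, then $\|\GG-w^{\otimes2d}\|\le8\sqrt\varepsilon$ for some $w\in\Sp$.
\end{proposition}

\begin{proof}
A unit eigenvector $\AAA$ for this eigenvalue lies in the range of $\matr(\GG)$, so it is super-symmetric. Since $\GG$ is invariant under all transpositions,
\[
1-\varepsilon\le\GG\bullet(\AAA\otimes\AAA)\le(1+\varepsilon)\sqrt{\pi(\AAA)} .
\]
Thus $\pi(\AAA)\ge1-4\varepsilon$, and Lemma~\ref{lem:product} gives $\omega(\AAA)\ge1-16\varepsilon$. By Banach's theorem, $\omega(\AAA)=(\AAA\bullet w^{\otimes d})^2$ for some $w\in\Sp$. Therefore $\|\AAA\otimes\AAA-w^{\otimes2d}\|^2\le32\varepsilon$. Also $\|\GG-\AAA\otimes\AAA\|^2\le5\varepsilon$, and $\sqrt{32}+\sqrt5<8$.
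\end{proof}

\section{From Local to Global Certificates}

This section is deterministic. We show that holomorphic sums of squares on balls of radius $R$ can be assembled into one polynomial sum of squares of degree about $n/R$.

For $y\in\Sp$ and $0<R\le1/2$, put
\[
U(y,R)=\{x\in\CC^n:\ x\cdot x=1,\ |x-y|<R\}.
\]
On this set $|x|^2=1+2|\mathrm{Im}\,x|^2\le1+2R^2$. We use the chart $x_y(z)=\sqrt{1-z\cdot z}\;y+z$, where $z\in\CC^n$ and $z\cdot y=0$. Every point of $U(y,R)$ equals $x_y(z)$ with $|z|<R$. Conversely, $|x_y(z)-y|\le1.2|z|$ for $|z|\le1/2$.

\begin{definition}
A real polynomial $h$ is a \emph{sum of squares on $U(y,R)$ with bound $B$} if $h=q\cdot q$ there, for a holomorphic vector-valued map $q$ that is real at real points and satisfies $|q|^2\le B$. If this holds for every $y\in\Sp$, we call $h$ an \emph{$(R,B)$-local sum of squares}.
\end{definition}

The first lemma is an approximation result. The use of a squared polynomial kernel goes back to~\cite{Reznick,FF}, and polynomial approximation of smooth square roots is used in~\cite{BR}. Here the error is exponentially small, with explicit dependence on $n$.

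\begin{lemma}\label{lem:glue}
Let $h$ be an even $(R,B)$-local sum of squares. Let $b\ge n$ and $j\ge65b/R-1$ be integers. Then $\|h-\sigma\|_\infty\le10B2^{-b}$ for some $\sigma\in\Sigma_j$.
\end{lemma}

\begin{proof}
For $y\in\Sp$, expand $q(x_y(z))=\sum_iq_i(z)$ into homogeneous terms on $|z|\le R/2$. By compactness, finitely many maps $q$ serve all $y$, so the choice can be made measurably. Cauchy's estimate gives $|q_i(z)|\le\sqrt B(2|z|/R)^i$. For $x\in\Sp$, let
\[
\sigma_y(x)=\Big|\sum_{i<b}q_i\big(x-(x\cdot y)y\big)\Big|^2 .
\]
Note that $|x-(x\cdot y)y|\le|x-y|$. Treating the cases $|x-y|\le R/4$ and $|x-y|>R/4$ separately, we get
\begin{equation}\label{taylor}
|h(x)-\sigma_y(x)|\le6B2^{-b}+4B(4|x-y|/R)^{2b}.
\end{equation}

Let $\theta$ be the angle between $x$ and $y$, let $s=\lceil64/R\rceil$, and let $J=\sin(s\theta/2)/(s\sin(\theta/2))$. Then $J^2$ is a polynomial of degree $s-1$ in $x\cdot y$, and $|J|\,|x-y|\le2/s$. We have $|J|\le\min\{1,\pi/(s\theta)\}$ everywhere, and $J\ge0.95$ for $\theta\le1/s$. Integrating against $\sin^{n-2}\theta\,d\theta$ gives
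\[
\frac{\int J^{2b}\,dy}{\int J^{4b}\,dy}\le\frac{2(\pi/s)^{n-1}}{0.95^{4b}\,2^{2-n}s^{1-n}/(n-1)}\le16^b .
\]
Hence the average of $(4|x-y|/R)^{2b}$ with weight $J^{4b}$ is at most $(8/(sR))^{2b}16^b\le4^{-b}$.

By \eqref{taylor}, the function $\int J^{4b}\sigma_y(x)\,dy\big/\int J^{4b}\,dy$ is within $10B2^{-b}$ of $h$. Its denominator is constant, so it is a sum of squares of polynomials of degree at most $bs-1\le j$. Let $\sigma$ be its even part. The even part of $p^2$ is the sum of the squares of the even and odd parts of $p$, so $\sigma\in\Sigma_j$.
\end{proof}

Next we absorb the error. It is essential that the cost for errors of low degree is only $2^{n/2}$, however large $k$ is.

\begin{lemma}\label{lem:absorb}
Let $p\in V_{2j}$ with $j\le k$. Take $\Gamma=2N_{2k}^2$; if $4j\le k$, one may instead take $\Gamma=2^{n/2}$. Then:
\begin{enumerate}
\item[(i)] $\Gamma\|p\|_\infty+p\in\Sigma_k$;
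\item[(ii)] if $j\ge1$ and $p$ and its spherical gradient vanish at $w\in\Sp$, then $2nk^2\Gamma\|p\|_\infty(1-(x\cdot w)^2)+p\in\Sigma_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $\|p\|_\infty=1$.

(i) Suppose first that $4j\le k$. Write the reproducing kernel of $V_i$ as $\sqrt{N_i}\,Z_i(x,y)$, so that $\int Z_i^2\,dy=1$ and $Z_i(x,x)=\sqrt{N_i}$. The function $y\mapsto p(y)Z_{k-2j}(x,y)$ lies in $V_k$. Therefore
\[
1+\sqrt{N_{k-2j}/N_k}\;p(x)=\int\Big(\tfrac12Z_k^2+\tfrac12Z_{k-2j}^2+p(y)Z_kZ_{k-2j}\Big)dy .
\]
For each $y$ the integrand lies in $\Sigma_k$. Since $N_k/N_{k-2j}\le2^{n-1}$, the claim follows.

For general $j\le k$, decompose $V_{2k}$ into the spaces $\mathcal H_{2i}$ of spherical harmonics of degree $2i\le2k$. Put $p_i=\mathrm{Re}\,(x_1+\sqrt{-1}\,x_2)^{2i}\in\mathcal H_{2i}$. Both $(x_1^2+x_2^2)^i\pm p_i$ are squares, and $1-(x_1^2+x_2^2)^i\in\Sigma_i$. Hence $1\pm p_i\in\Sigma_k$. Moreover,
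\[
\|p_i\|_{L^2}^2\ge\frac12\int(x_1^2+x_2^2)^{2i}\,dx=\frac{(2i)!}{2\prod_{a=0}^{2i-1}(n/2+a)}\ge\frac1{2N_{2k}} .
\]
By Schur's lemma, the projection of $p$ onto $\mathcal H_{2i}$ is
\[
\frac{\dim\mathcal H_{2i}}{\|p_i\|_{L^2}^2}\int_{O(n)}\langle p,p_i\circ O\rangle_{L^2}\;p_i\circ O\;dO .
\]
Summed over $i$, the coefficients have total absolute mass at most $N_{2k}\sqrt{2N_{2k}}\le2N_{2k}^2$, as required.

(ii) Choose coordinates $x=(x_1,z)$ with $w=(1,0)$. The form $p$ and its gradient vanish on the line $z=0$. Taylor's formula in $z$ gives $p=\sum_{a,a'}z_az_{a'}p_{aa'}$ with $p_{aa'}\in V_{2j-2}$, and Kellogg's inequality gives $\|p_{aa'}\|_\infty\le2k^2$. Let $\beta=2k^2\Gamma$. By (i), $\beta\pm p_{aa'}\in\Sigma_{k-1}$. Finally,
\[
p+(n-1)\beta|z|^2=\frac14\sum_{a,a'}\Big[(z_a+z_{a'})^2(\beta+p_{aa'})+(z_a-z_{a'})^2(\beta-p_{aa'})\Big].\qedhere
\]
\end{proof}

Together the two lemmas give the local-to-global principle.

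\begin{theorem}\label{thm:global}
Let $h=p-f$ with $p\in V_2$ be an $(R,B)$-local sum of squares. Let $b\ge n$ and $k\ge\max\{d,260b/R\}$ be integers, and put
\[
\delta=Ck^4\big(2^{(n-b)/2}B+\tau\big),\qquad
\tau=\begin{cases}0,&k\ge4d,\\ \|\FF\|(8d)^{3n}e^{-d/50},&k<4d.\end{cases}
\]
Then $h+\delta\in\Sigma_k$. If $h(w)=0$ for some $w\in\Sp$, then also $h+\delta(1-(x\cdot w)^2)\in\Sigma_k$.
\end{theorem}

\begin{proof}
Let $j=\lfloor k/4\rfloor$, and let $h_1$ be the component of $h$ in harmonics of degree greater than $2j$. We first show that $N_{2k}^2\|h_1\|_\infty\le2\tau$.

If $k\ge4d$, then $h_1=0$. Otherwise $h_1=-\FF\bullet u_1(x)$, where $u_1(x)$ is the corresponding component of $x^{\otimes2d}$. By orthogonal invariance $\|u_1(x)\|^2$ is constant. It therefore equals the trace of the kernel $(x\cdot y)^{2d}$ on the harmonics of degree greater than $2j$. The Chebyshev expansion of $t^{2d}$, truncated at degree $2j$, has error at most $2e^{-j^2/d}$ on $[-1,1]$~\cite{NR}. So each eigenvalue on these harmonics is at most $2e^{-j^2/d}$, and $\|u_1(x)\|^2\le2N_{2d}e^{-j^2/d}$. The claimed bound follows from $j\ge d/5$ and $N_{2k}\le(8d)^n$.

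Take $\sigma\in\Sigma_j$ from Lemma~\ref{lem:glue}. Then $h-\sigma-h_1\in V_{2j}$. Apply Lemma~\ref{lem:absorb}(i) to this polynomial with $\Gamma=2^{n/2}$, and to $h_1$ with $\Gamma=2N_{2k}^2$. Since $k\ge n$ implies $2^{n/2}\le N_{2k}$, we get $h+\delta\in\Sigma_k$.

Now let $h(w)=0$. Since $h\ge0$, its spherical gradient vanishes at $w$. Write $\sigma=|q|^2$ with the entries of $q$ in $V_j$, so that $|q(w)|^2\le10B2^{-b}$. Replace $q$ by $q-(x\cdot w)^jq(w)$. This changes $\sigma$ by at most $CB2^{-b/2}$. In coordinates $x=(x_1,z)$ with $w=(1,0)$, subtract from $h_1$ the quadratic form $h_1(w)x_1^2+x_1\nabla_zh_1(w)\cdot z$. This multiplies its norm by at most $3k$. Now $h_1$ and $h-\sigma-h_1\in V_{2j}$ both vanish at $w$ together with their gradients. Applying Lemma~\ref{lem:absorb}(ii) to each proves the second assertion.
\end{proof}

\section{Exactness for Gaussian Tensors}

From now on $\FF$ is a Gaussian tensor, $w$ is a maximizer in \eqref{pca}, and $\Lambda=\sqrt{(n-1)\log d}$.

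\subsection{Two probabilistic estimates}

The error term in Theorem~\ref{thm:global} has to be paid for by quadratic growth away from $w$. A volume argument in the style of the Alexandrov--Bakelman--Pucci estimate supplies such growth on the whole sphere.

\begin{lemma}\label{lem:growth}
Let $\gamma>0$. With probability at least $1-\gamma\E\lambda^*-\gamma^2/2$,
\[
\lambda^*-f(x)\ge\gamma(1-(x\cdot w)^2)\quad\text{for all }x\in\Sp .
\]
\end{lemma}

\begin{proof}
The convex function $\lambda^*(\FF)$ is differentiable on a set $\Omega$ of full measure, with gradient $w^{\otimes2d}$. Define $\Theta(\FF)=\FF+\gamma w^{\otimes2d}$ on $\Omega$. The form of $\Theta(\FF)$ is $f+\gamma(x\cdot w)^{2d}$, so every tensor in $\Theta(\Omega)$ has the stated property. The gradient of a convex function is monotone. Hence $\Theta$ does not decrease distances, and so it does not decrease Lebesgue measure. Since $\|\Theta(\FF)\|^2=\|\FF\|^2+2\gamma\lambda^*+\gamma^2$, the Gaussian measure of $\Theta(\Omega)$ is at least $\E e^{-\gamma\lambda^*-\gamma^2/2}\ge1-\gamma\E\lambda^*-\gamma^2/2$.
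\end{proof}

\begin{lemma}\label{lem:gauss}
\begin{enumerate}
\item[(i)] $\E\|f\|_\infty\le C\Lambda$. Moreover, $\E\lambda^*\ge(1-o(1))\Lambda$ as $d\to\infty$, uniformly in $n$.
\item[(ii)] If $1\le T\le\sqrt d/2$ and $y\in\Sp$, then $\E\sup_{U(y,T/\sqrt d)}|f|\le Ce^{4T^2}\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The map $x\mapsto x^{\otimes2d}$ is $\sqrt{2d}$-Lipschitz from $\Sp$ to a unit sphere, so Dudley's inequality gives the upper bound. For the lower bound let $\theta^2=(\log d)/d$. A maximal set of points with $|x_i\cdot x_j|\le\cos\theta$ for $i\ne j$ has at least $\theta^{1-n}/2$ elements. The values $f(x_i)$ have correlations at most $1/d$. By Sudakov--Fernique, their expected maximum is at least $\sqrt{1-1/d}$ times that of independent standard Gaussians, hence at least $(1-o(1))\Lambda$.

(ii) Let $x=x_y(z)$ move along a curve with $|z|\le T/\sqrt d$. Then $|x|^{4d}\le e^{6T^2}$ and $|\dot x|\le2|\dot z|$. Since $x\cdot\dot x=0$, we also have $|\bar x\cdot\dot x|\le2|\mathrm{Im}\,x|\,|\dot x|$. Therefore the derivative of $x^{\otimes2d}$ has squared norm
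\[
2d|x|^{4d-2}|\dot x|^2+2d(2d-1)|x|^{4d-4}|\bar x\cdot\dot x|^2\le CdT^2e^{6T^2}|\dot z|^2 .
\]
Apply Sudakov--Fernique to the real and imaginary parts of $f$, comparing with a linear process on the ball of radius $T/\sqrt d$ in $\RR^{2n-2}$. This bounds the expectation by $CT^2e^{3T^2}\sqrt n$.
\end{proof}

\subsection{Local certificates}

When $d$ is large, we shall see that $f/\lambda^*$ agrees near every point with the form of a tensor of norm about one, up to a small error. The following lemma handles this situation.

We use one remark repeatedly. Let $E(z)$ be a holomorphic symmetric matrix, real at real points, with $\|E\|_\op\le1/2$. Then the binomial series gives a holomorphic symmetric square root of $I-E$ that is real at real points and has norm at most $3/2$.

\begin{lemma}\label{lem:local}
Let $\varepsilon=10^{-9}$, $T\ge4$ and $R=T/\sqrt d\le1/40$. Let $g(x)=\GG\bullet x^{\otimes2d}$ with $\GG\in\SI^{n^{2d}}$ and $\|\GG\|\le1+\varepsilon$. Let $r$ be a real polynomial with $|r|\le\eta:=e^{-220T^2}$ on $U(y,20R)$. If $g+r\le1$ on $\Sp$, then $1-g-r$ is a sum of squares on $U(y,R)$ with bound $4e^{2T^2}$.
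\end{lemma}

\begin{proof}
On $U(y,R)$ we have $x^{\otimes d}\bullet x^{\otimes d}=1$ and $\|x^{\otimes d}\|^2\le e^{2T^2}$.

\emph{Case 1: no large eigenvalue.} If $\matr(\GG)\preceq(1-\varepsilon)I$, then
\[
1-g-r=x^{\otimes d}\bullet\big((1-\varepsilon)I-\matr(\GG)\big)x^{\otimes d}+(\sqrt{\varepsilon-r})^2
\]
is the required representation. This uses only that $|r|\le\varepsilon/2$ on $U(y,R)$. In the remaining cases, Proposition~\ref{prop:stable} gives $u\in\Sp$ with $\|\GG-u^{\otimes2d}\|\le8\sqrt\varepsilon$, and we may assume $u\cdot y\ge0$.

\emph{Case 2: a distant peak.} Suppose $\dist(y,\RR u)\ge3R$. For $x\in U(y,R)$,
\[
|x\cdot u|^2\le|x|^2-\dist(\mathrm{Re}\,x,\RR u)^2\le1-2R^2 .
\]
Hence $|x\cdot u|^{2d}\le e^{-2T^2}\le\varepsilon/4$. Moving $(x\cdot u)^{2d}$ from $g$ to $r$ brings us back to Case 1.

\emph{Case 3: a nearby peak.} Now $|u-y|\le3\sqrt2R$. On the real cap $|x-u|\le1/\sqrt d$, the function $g+r$ is within $9\sqrt\varepsilon$ of $(x\cdot u)^{2d}$. A maximizer $u'$ of $g+r$ on the cap therefore satisfies $(u'\cdot u)^{2d}\ge1-18\sqrt\varepsilon$. On the boundary of the cap, $(x\cdot u)^{2d}\le1/e$. Thus $u'$ is a critical point of $g+r$ on $\Sp$, with
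\[
|u'-y|\le5R,\qquad\|\GG-(u')^{\otimes2d}\|\le8\sqrt\varepsilon+6\varepsilon^{1/4}\le1/20 .
\]
Choose coordinates $x=(x_1,z)$ with $u'=(1,0)$, and write
\[
g=\sum_{j=0}^{2d}g_j,\qquad g_j=\binom{2d}j^{1/2}x_1^{2d-j}\,\GG_j\bullet z^{\otimes j},\qquad(\GG_0-1)^2+\sum_{j\ge1}\|\GG_j\|^2\le\frac1{400}.
\]
Let $\xi_a=\binom da^{1/2}x_1^{d-a}z^{\otimes a}$ and $\xi=(\xi_1,\dots,\xi_d)$. Then $\xi\cdot\xi=1-x_1^{2d}$, and $|\xi|^2\le e^{2T^2}$ on $U(y,R)$.

For $j\ge2$, the weights $\pi_{j,a}=\binom da\binom d{j-a}/\binom{2d}j$ sum to one over $a$, and $\pi_{j,0}=\pi_{j,j}\le2^{-j}$. So $\pi_j:=\sum_{0<a<j}\pi_{j,a}\ge1/2$, and, omitting zero weights,
\[
g_j=\sum_{0<a<j}\frac{\sqrt{\pi_{j,a}}}{\pi_j}\,\GG_j\bullet(\xi_a\otimes\xi_{j-a}).
\]
It follows that $\sum_{j\ge2}g_j=\xi\cdot G\xi$ for a real symmetric matrix $G$ with $\|G\|_F^2\le2/400$. Setting $\tilde r=r-r(u')+g_1$, we obtain
\begin{equation}\label{three}
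1-g-r=\big[1-g(u')-r(u')\big]+\big[\xi\cdot(\GG_0I-G)\xi-\tfrac12\xi_1\cdot\xi_1\big]+\big[\tfrac12\xi_1\cdot\xi_1-\tilde r\big].
\end{equation}
The first bracket is a constant in $[0,1]$. The second is a quadratic form in $\xi$ with eigenvalues in $[0,1.15]$.

For the third bracket, use the chart at $u'$. It maps the ball $|z|\le12R$ into $U(y,20R)$, and the image of the ball $|z|\le6R$ contains $U(y,R)$. Since $u'$ is critical, $g_1=-x_1^{2d-1}\nabla r(0)\cdot z$. Thus $\tilde r$ and its gradient vanish at $z=0$. Cauchy's estimate gives $|\nabla r(0)|\le\eta/(12R)$, so $|\tilde r|\le3\eta e^{144T^2}$ for $|z|\le12R$. Taylor's formula and Cauchy's estimate now give, for $|z|\le6R$,
\[
\tilde r=z\cdot H(z)z,\qquad\|H(z)\|_\op\le3\eta e^{144T^2}/(18R^2),
\]
with $H$ holomorphic and symmetric. On this ball $|x_1|^{2-2d}\le e^{72T^2}$. Hence $E=2H/(dx_1^{2d-2})$ has norm at most $1/2$. The third bracket equals $\frac12\xi_1\cdot(I-E)\xi_1$, which is a sum of squares with bound $\frac98e^{2T^2}$. Adding the three bounds in \eqref{three} completes the proof.
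\end{proof}

For bounded $d$ we use a known property of the landscape of $f$ instead.

\begin{lemma}[Sellke~\cite{Sellke}]\label{lem:sellke}
For each fixed $d\ge2$ there is $\zeta>0$ such that, with probability tending to one as $n\to\infty$, the spherical Hessian of $f$ is $\preceq-\zeta\sqrt n\,I$ at every $x\in\Sp$ with $f(x)\ge\lambda^*-\zeta\sqrt n$.
\end{lemma}

This is \cite[Theorem 1.3]{Sellke} for the pure model of even degree $p=2d$. By \cite[Proposition 1.2]{Sellke} and Euler's identity, the limiting top eigenvalue in that theorem is $2\sqrt{p(p-1)}-pE_0$, where $E_0=\lim\lambda^*/\sqrt n$. It is negative because $E_0>2\sqrt{(p-1)/p}$~\cite{ABC}.

\begin{proposition}\label{prop:local}
Let $\gamma=1/(nd)$. W.h.p.\ the polynomial
\[
h=\lambda^*-f-\gamma(1-(x\cdot w)^2)
\]
is a $\big(c\sqrt{L(d)/d},\;Cnd\big)$-local sum of squares.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:growth} and~\ref{lem:gauss}(i) and concentration, w.h.p.\ $h\ge0$ on $\Sp$ and $\|f\|_\infty\le C\Lambda$. Let $d_0$ be a sufficiently large absolute constant.

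\emph{Suppose $d\ge d_0$.} Take $\varepsilon=10^{-9}$, $T^2=L(d)/4000$ and $R=T/\sqrt d$. Then $T\ge4$ and $R\le1/40$. By Lemma~\ref{lem:gauss}(i) and concentration, $\lambda^*\ge(1-\varepsilon/3)\Lambda$ w.h.p. Packing balls into a spherical shell gives a $1/\sqrt d$-net $\mathcal Y\subset\Sp$ with
\[
|\mathcal Y|\le2n(1+2\sqrt d)^{n-1}\le(12\sqrt d)^{n-1}.
\]
For $y\in\mathcal Y$, let $K_y$ be the set of tensors whose forms are bounded by $Ce^{1600T^2}\sqrt n$ on $U(y,20R)$. By Lemma~\ref{lem:gauss}(ii), $K_y$ has probability at least $1/2$. By \eqref{borell}, except with probability $(12d^{-\varepsilon/3})^{n-1}\to0$, the tensor $\FF$ is within distance $(1+\varepsilon/3)\Lambda$ of every $K_y$.

Thus for each $y\in\mathcal Y$ we can write $h/\lambda^*=1-g-r$, where the tensor of $g$ has norm at most $1+\varepsilon$. The remainder $r$ includes the term in $\gamma$ and satisfies
\[
|r|\le Ce^{1600T^2}/\sqrt{\log d}\le e^{-220T^2}\quad\text{on }U(y,20R).
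\]
Lemma~\ref{lem:local} applies at every point of $\mathcal Y$. So $h$ is an $(R/2,\,4e^{2T^2}\lambda^*)$-local sum of squares, as required.

\emph{Suppose $d<d_0$.} Then $n\to\infty$, and constants depending on $d$ are absolute. Fix $y\in\Sp$ and let $g(z)=h(x_y(z))/\sqrt n$. Expanding $f$ in the real and imaginary parts of its argument and using Banach's theorem, we get $|g|\le C$ for complex $|z|\le1/2$. By Cauchy's estimates, the derivatives of $g$ of order at most three are bounded by $C$, as multilinear forms, for $|z|\le1/4$. Choose a constant $R_0$ such that $\|\nabla^2g(z)-\nabla^2g(0)\|_\op\le\zeta/4$ for $|z|\le R_0$. Then choose a sufficiently small constant $\eta>0$.

If $g(0)\ge\eta$, then $|g-g(0)|\le\eta/2$ on a ball of constant radius, and $g$ has a holomorphic square root there.

If $g(0)<\eta$, then Lemma~\ref{lem:sellke} gives $H_0:=\frac12\nabla^2g(0)\succeq\frac\zeta4I$. Since $g\ge0$ at real points, $|\nabla g(0)|\le C\sqrt\eta$. By strong convexity, $g$ has a real critical point $z_0$ with $|z_0|<R_0$. For $|z|\le R_0$, Taylor's formula gives
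\[
g(z)=g(z_0)+(z-z_0)\cdot H(z)(z-z_0),\qquad\|H(z)-H_0\|_\op\le\zeta/8 .
\]
So $H=H_0^{1/2}(I-E)H_0^{1/2}$ with $\|E\|_\op\le1/2$. Since $g(z_0)\ge0$, the function $g$ is again a sum of squares. In both cases $h$ is a sum of squares on $U(y,c)$ with bound $C\sqrt n$.
\end{proof}

\subsection{The exact certificate}

\begin{theorem}\label{thm:exact}
W.h.p.\ we have, for every $k\ge\max\{d,\;Cn\sqrt{d/L(d)}\}$,
\begin{equation}\label{cert}
\lambda^*-f-\frac1{2nd}\big(1-(x\cdot w)^2\big)\in\Sigma_k .
\end{equation}
In particular $v_k=\lambda^*$.
\end{theorem}

\begin{proof}
Take $h$, $\gamma$, $R=c\sqrt{L(d)/d}$ and $B=Cnd$ from Proposition~\ref{prop:local}. Since the cones increase with $k$, it suffices to treat $k=\max\{d,\lceil1040n/R\rceil\}$. Then $k\le Cnd$. Put $b=\lfloor kR/260\rfloor$, so that $b\ge4n$ and $b\ge c\sqrt d$. Hence $2^{(n-b)/2}\le e^{-c(n+\sqrt d)}$.

If $k<4d$, then $n\le C\sqrt{dL(d)}$, and so $d\to\infty$. Since $\|\FF\|\le(8d)^n$ w.h.p., the quantity $\tau$ in Theorem~\ref{thm:global} is then at most $e^{-d/60}$. If $k\ge4d$, it is zero. In either case $\delta\le\gamma/2$ once $n+d$ is large. As $h(w)=0$, the second assertion of Theorem~\ref{thm:global} gives \eqref{cert}.
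\end{proof}

\section{What If the Level Is Lower?}

To bound $v_k$ from below we construct a linear functional that is nonnegative on $\Sigma_k$ and large at $f$. It imitates a tensor with a planted rank-one component, as in the pseudo-calibration method of Barak et al.~\cite{BHKKMP}.

For positivity we approximate positive semidefinite matrix functions by squares of functions of low degree. This idea is due to Lee, Raghavendra and Steurer~\cite{LRS}. An approximation with exponentially small error, valid after noise is applied, was recently proved on the Boolean cube in~\cite[Theorem 3.4]{Bounded}; see also the exponential lower bounds of Kothari and Lin~\cite{KL}. The first subsection is a Gaussian counterpart of that principle. We prove it in full because the threshold depends on its parameters.

\subsection{Positivity after smoothing}

Consider vector- and matrix-valued functions of a standard Gaussian vector. In this subsection $\langle A,B\rangle=\E\tr(A^*B)$, and $\|A\|$ is the corresponding norm. The Ornstein--Uhlenbeck operator $P_t$ multiplies the Hermite component $A^{(j)}$ of degree $j$ by $e^{-tj}$; see~\cite{Janson}. For an integer $\ell\ge1$, put
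\[
\EE(A)=\|A\|^2+\frac{\|\nabla^\ell A\|^2}{\ell!}=\sum_j\Big(1+\binom j\ell\Big)\|A^{(j)}\|^2 .
\]
Fix an integer $r\ge2$ with $2^r\ge\ell$ and a matrix size $D$, and let $\Delta=\sqrt D\,(220r^22^r/\ell)^\ell$.

\begin{lemma}\label{lem:decomp}
There are times $0<t_1<\dots<t_r$ with $t_i\le2^{i-r-1}$ such that every bounded $D\times D$ matrix function $A\succeq0$ with $\|A\|=1$ has a decomposition
\[
P_{t_r}A=\sum_{i=1}^rP_{t_r-t_i}R_i+\E_W\big[Y_W^\top Y_W\big].
\]
Here $R_i\succeq0$ and $\|R_i\|\le\varepsilon_i$, where $\varepsilon_1=2^{-1/2}$ and $\varepsilon_i=e^{-2^i}$ for $i\ge2$. The matrix function $Y_W$ depends on an auxiliary random variable $W$ and satisfies $\E_W\EE(Y_W)\le\Delta$.
\end{lemma}

\begin{proof}
Let $W_1,\dots,W_{r+1}$ be independent standard Gaussian vectors. Set
\[
p_i=\frac{2^{i-1}}{2^{r+1}-1},\qquad e^{-2t_i}=\sum_{j>i}p_j,\qquad X_i=e^{t_i}\sum_{j>i}\sqrt{p_j}\,W_j .
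\]
Each of $X_0,\dots,X_r$ is standard Gaussian, and $t_i\le p_1+\dots+p_i\le2^{i-r-1}$. Let $b_1=0$ and $b_i=20i^22^i$ for $i\ge2$. Let $\Pi_i$ be the projection onto Hermite degree at most $b_i$ in $W_i$, and let $T_i=\Pi_1\cdots\Pi_{i-1}(1-\Pi_i)$. With $Q=A^{1/2}$ and $W=(W_1,\dots,W_r)$, define
\[
Y_i=T_i[Q(X_0)],\qquad R_i(X_i)=\E[Y_i^\top Y_i\mid X_i],\qquad Y_W(X_r)=\Pi_1\cdots\Pi_r[Q(X_0)].
\]
For fixed $X_r$, the projections $T_1,\dots,T_r,\Pi_1\cdots\Pi_r$ are mutually orthogonal and sum to the identity. Also, $Y_i$ depends only on $W_1,\dots,W_i$ and $X_i$. Conditioning $A(X_0)$ on $X_r$ gives the decomposition. It remains to prove the bounds.

\emph{The first remainder.} Write $P=P_{t_1}$, so that $R_1=PA-(PQ)^2$. Let $\alpha=\langle A,PA\rangle$, and note that $\alpha\ge\|PA\|^2$. Any two matrices $Q,Q'\succeq0$ satisfy
\[
\tr(Q^3Q')+\tr(QQ'^3)\ge2\tr(Q^2Q'^2),
\]
as one sees by expanding in their eigenbases. The pair $(X_0,X_1)$ is exchangeable, so $\langle Q^3,PQ\rangle\ge\alpha$. Since $\E\tr Q^4=1$, H\"older's inequality gives $\|(PQ)^2\|^2=\E\tr(PQ)^4\ge\alpha^4$. Both $R_1$ and $(PQ)^2$ are positive semidefinite, and so
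\[
\|R_1\|^2\le\|PA\|^2-\|(PQ)^2\|^2\le\alpha-\alpha^4\le1/2 .
\]

\emph{Splitting the degree.} A Hermite component of degree $j$ in $X_0$ splits into orthogonal components of degrees $(j_1,\dots,j_{r+1})$ in $W_1,\dots,W_{r+1}$. Their relative squared norms are the multinomial probabilities with parameters $j$ and $(p_i)$. Since $p_i=2p_{i-1}$, the mean of $(1-2s)^{j_{i-1}}(1+s)^{j_i}$ under this law is one. Hence, for $0<s\le1/4$ and every $j$,
\begin{equation}\label{multi}
\E\big[(1+s)^{j_i}\mathbf 1\{j_{i-1}\le b_{i-1}\}\big]\le(1-2s)^{-b_{i-1}} .
\end{equation}
Take $i=r+1$ and $s=\ell/(4b_r)$, and use $1+\binom{j}{\ell}\le s^{-\ell}(1+s)^j$. Since $\|Q\|^2=\E\tr A\le\sqrt D$, we get $\E_W\EE(Y_W)\le(4eb_r/\ell)^\ell\sqrt D\le\Delta$.

\emph{The other remainders.} For $2\le i\le r$ take $s=1/(5i)$ in \eqref{multi}. Since $b_{i-1}\le\frac12(1-\frac1i)b_i$, the probability that $j_{i-1}\le b_{i-1}$ and $j_i>b_i$ is at most
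\[
(1-2s)^{-b_{i-1}}(1+s)^{-b_i}\le\exp\big(b_i(-s/i+\tfrac52s^2)\big)=\varepsilon_i^2 .
\]
Thus $\|T_i[G(X_0)]\|\le\varepsilon_i\|G\|$ for every matrix function $G$.

Let $B\succeq0$ be bounded with $\|B\|=1$. On the strip $0\le\mathrm{Re}\,z\le1$, consider the bounded analytic $L^2$-valued function
\[
\Psi(z)=T_i[A(X_0)^z]\,B(X_i)^{1-z},\qquad\text{where }0^z=0 .
\]
For $\mathrm{Re}\,z=1$, the last factor is a contraction, so $\|\Psi(z)\|\le\varepsilon_i$. For $\mathrm{Re}\,z=0$, the matrix $A^z$ is a contraction. The projection $T_i$ commutes with right multiplication by functions of $X_i$, so $\|\Psi(z)\|\le1$. By the three lines theorem, $\langle B,R_i\rangle=\|\Psi(1/2)\|^2\le\varepsilon_i$. Taking the supremum over $B$ gives $\|R_i\|\le\varepsilon_i$.
\end{proof}

We write $\Phi=\Phi_+-\Phi_-$ for the decomposition of a symmetric matrix into its positive and negative parts.

\begin{proposition}\label{prop:positive}
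Let $\Phi$ be a bounded symmetric $D\times D$ matrix function and $\beta>0$. Suppose that $\E[q\cdot\Phi q]\ge-\beta\EE(q)$ for every $\RR^D$-valued function $q$. Then
\[
\|(P_1\Phi)_-\|\le e^{-2^r/20}\|\Phi\|+6\beta\Delta .
\]
\end{proposition}

\begin{proof}
The hypothesis passes to $P_t\Phi$. Indeed, $\E[q\cdot(P_t\Phi)q]=\E[q(X')\cdot\Phi(X)q(X')]$, where $X'=e^{-t}X+\sqrt{1-e^{-2t}}\,X''$ with $X''$ an independent copy of $X$. Apply the hypothesis for fixed $X''$, and note that the degree in $X$ is at most the total degree.

Let $\varphi(t)=\|(P_t\Phi)_-\|$. For $t\ge t_r$ with $\varphi(t)>0$, apply Lemma~\ref{lem:decomp} to $A=(P_t\Phi)_-/\varphi(t)$. Using the hypothesis on each row of $Y_W$, we obtain
\[
\varphi(t)=-\langle P_{t-t_r}\Phi,P_{t_r}A\rangle\le\sum_{i=1}^r\varepsilon_i\varphi(t-t_i)+\beta\Delta .
\]
With $K=2^r/10$ we have $\sum_i\varepsilon_ie^{Kt_i}\le\sum_i\varepsilon_ie^{2^i/20}<5/6$. Also $\varphi(t)\le\|\Phi\|$ for $t\le t_r$. Induction in steps of length $t_1$ gives
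\[
\varphi(t)\le e^{-K(t-t_r)}\|\Phi\|+6\beta\Delta\quad\text{for all }t\ge0 .
\]
Take $t=1$ and use $t_r\le1/2$.
\end{proof}

\subsection{A lower bound on the relaxation}

The space $V_k$ can have dimension $e^{\Theta(n\log n)}$, which is too large for our use of Proposition~\ref{prop:positive}. We therefore work on a small subsphere, of radius about $n/k$. There the elements of $V_k$ behave like polynomials of degree $n$.

\begin{theorem}\label{thm:lower}
Let $k\ge d$ and $m=d\min\{1,n^2/k^2\}$. If $m\ge CL(n)$, then w.h.p.\ $v_k\ge e^{cm}\|f\|_\infty$.
\end{theorem}

\begin{proof}
The hypotheses imply $m\le n$ and $d\le k\le n^2$, so we may assume that $n$ is large. Put
\[
\theta=e^{-3}\min\{1,n/k\},\qquad a=2d\sin^2\theta,\qquad\ell=\lceil e^{50}n/a\rceil,\qquad\mu^2=\frac\ell{13}\,e^{n/\ell}.
\]
Then $cm\le a\le m$. If the constant in the hypothesis is large enough, we have $\ell\le n$, $\mu^2\ge2\ell$ and $\mu\ge\sqrt n\,e^{cm}$.

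Let $\nu$ be the uniform probability measure on the unit sphere of $\RR^{n-1}$. For $y$ on this sphere, put $x(y)=(\cos\theta,y\sin\theta)$ and $u(y)=x(y)^{\otimes2d}$. Let $\phi(y)\in\RR^D$ list an $L^2(\nu)$-orthonormal basis of the polynomials in $y$ of degree at most $n$. By orthogonal invariance, $|\phi(y)|^2=D\le4^n$.

\emph{Step 1: a kernel estimate.} We have $0\le u(y)\bullet u(y')\le e^{-a|y-y'|^2/2}$, and a ball of radius $s$ has $\nu$-measure at most $s^{n-2}$. Hence
\[
\int(u(y)\bullet u(y'))^\ell\,d\nu(y')\le\int_0^\infty s^{n-2}\,a\ell s\,e^{-a\ell s^2/2}\,ds\le\Big(\frac n{a\ell}\Big)^{(n-2)/2}\le e^{-25(n-2)} .
\]
By Schur's test, the kernel $(u(y)\bullet u(y'))^\ell\,\phi(y)\cdot\phi(y')$ has operator norm at most $4^ne^{-25(n-2)}\le e^{-20n}$. Equivalently, every tensor $\mathcal T$ of the appropriate format satisfies
\begin{equation}\label{kernel}
\int\big(\mathcal T\bullet(u(y)^{\otimes\ell}\otimes\phi(y))\big)^2\,d\nu(y)\le e^{-20n}\|\mathcal T\|^2 .
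\end{equation}

\emph{Step 2: a univariate weight.} Let $Z$ be a standard normal variable and $p$ a polynomial of degree at most $2\ell$. Hypercontractivity gives $\|p(Z)\|_2\le9^\ell\|p(Z)\|_1$~\cite{Janson}. Expanding in Hermite polynomials,
\[
|\E p(Z+\mu)|\le\Big(\sum_{j\le2\ell}\frac{\mu^{2j}}{j!}\Big)^{1/2}\|p(Z)\|_2\le\Big(\frac{9e\mu^2}{2\ell}\Big)^\ell\|p(Z)\|_1\le e^n\|p(Z)\|_1 .
\]
By the Hahn--Banach theorem, there is a function $\psi$ with $|\psi|\le e^n$ and $\E\psi(Z)p(Z)=\E p(Z+\mu)$ for all such $p$.

\emph{Step 3: positivity up to degree $n$.} Each $Z_y=f(x(y))=\FF\bullet u(y)$ is standard normal. Define
\[
\Phi(\FF)=\int\psi(Z_y)\,\phi(y)\phi(y)^\top\,d\nu(y).
\]
Given an $\RR^D$-valued function $q$ of $\FF$, write $q_y=q\cdot\phi(y)=q_y'+q_y''$, where $q_y'$ is the part of Hermite degree less than $\ell$ in $Z_y$. Conditioning on the component of $\FF$ orthogonal to $u(y)$, Step 2 gives $\E\psi(Z_y)(q_y')^2\ge0$. Therefore
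\[
\E\psi(Z_y)q_y^2\ge-2e^n\|q_y\|\,\|q_y''\| .
\]
Now $\int\|q_y\|^2d\nu=\|q\|^2$ and $\|q_y''\|^2\le\|\partial_{u(y)}^\ell q_y\|^2/\ell!$. Applying \eqref{kernel} to $\mathcal T=\nabla^\ell q$ gives $\int\|q_y''\|^2d\nu\le e^{-20n}\|\nabla^\ell q\|^2/\ell!$. By Cauchy--Schwarz, the hypothesis of Proposition~\ref{prop:positive} holds with $\beta=e^{-9n}$.

Choose $r$ with $200n\le2^r<400n$. Then
\[
(220r^22^r/\ell)^\ell\le(Cm\log^2n)^{Cn/m}\le e^n,
\]
because $m$ is at least a large multiple of $L(n)$. So $\Delta\le e^{2n}$, and also $\|\Phi\|\le e^n\sqrt D\le e^{2n}$. By the proposition, the random variable $\vartheta=\|(P_1\Phi)_-\|_\op$ satisfies $\E\vartheta^2\le1$. Moreover $\vartheta\le e^n$.

The matrix $P_1\Phi$ is obtained from $\Phi$ by replacing $\psi$ with $\psi_1=P_1\psi$. We have $|\psi_1|\le e^n$, $\E\psi_1(Z)=1$ and $\E Z\psi_1(Z)=\mu/e$. By the definition of $\vartheta$,
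\begin{equation}\label{lowdeg}
\int(\psi_1(Z_y)+\vartheta)\,p(y)^2\,d\nu(y)\ge0\quad\text{whenever }\deg p\le n .
\end{equation}

\emph{Step 4: positivity up to degree $k$.} Let $\nu_0$ be the law of $(\cos t,y\sin t)\in\Sp$, where $t$ is uniform on $[0,2\pi]$ and $y\sim\nu$. Define
\[
\LL(g)=\int(\psi_1(Z_y)+\vartheta)\,g(x(y))\,d\nu(y)+\int g\,d\nu_0 .
\]
We claim that $\LL\ge0$ on $\Sigma_k$. Take $p\in V_k$ with $\int p^2d\nu_0=1$. Let $p_t(y)=p(\cos t,y\sin t)$, and let $p_t^+$ be its component orthogonal in $L^2(\nu)$ to the polynomials of degree at most $n$.

The functions $\|p_t\|_{L^2(\nu)}^2$ and $\|p_t^+\|_{L^2(\nu)}^2$ are nonnegative trigonometric polynomials in $t$ of degree at most $2k$ and mean at most one. So both are bounded by $4k+1$. The second vanishes to order at least $2n$ at $t=0$, since each term of degree $j$ in $y$ carries a factor $\sin^jt$. Taylor's formula and Bernstein's inequality give
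\[
\|p_\theta^+\|_{L^2(\nu)}^2\le\frac{(2k\theta)^{2n}}{(2n)!}(4k+1)\le e^{-4n}(4k+1).
\]
Applying \eqref{lowdeg} to $p_\theta-p_\theta^+$, we conclude that
\[
\LL(p^2)\ge1-2e^n\|p_\theta\|_{L^2(\nu)}\|p_\theta^+\|_{L^2(\nu)}\ge1-2(4k+1)e^{-n}\ge0 .
\]

\emph{Step 5: the value.} Since $v_k-f\in\Sigma_k$, we have $\LL(f)\le v_k\LL(1)$. By construction,
\[
0\le\LL(1)\le3e^n,\qquad\E\LL(1)\le3,\qquad\E\LL(f)\ge\mu/e-1 .
\]
Concentration gives $\E(v_k-\E v_k-2\sqrt n)_+\le e^{-2n}$. Also $\E v_k\ge0$. Therefore
\[
\mu/e-1\le3(\E v_k+2\sqrt n)+3e^{-n}.
\]
Hence $\E v_k\ge\sqrt n\,e^{cm}$, and by concentration $v_k\ge\frac12\sqrt n\,e^{cm}$ w.h.p. On the other hand, $\|f\|_\infty\le C\sqrt{n\log n}$ w.h.p.\ by Lemma~\ref{lem:gauss}(i). Since $m\ge CL(n)$, the theorem follows after decreasing $c$.
\end{proof}

Theorem~\ref{thm:lower} omits very small orders. At the lowest level these are covered by a standard perturbation argument (cf.~\cite{HSS,BGL}), which we recall.

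\begin{lemma}\label{lem:small}
If $d\le n^{1/10}$, then w.h.p.\ $v_d\ge cn^{3/5}$.
\end{lemma}

\begin{proof}
Let $\XX_0=\int_\Sp x^{\otimes2d}dx$, and let $g$ be a standard Gaussian vector in $\RR^n$. For super-symmetric $\AAA$, the top Hermite component gives $\E(\AAA\bullet g^{\otimes d})^2\ge\|\AAA\|^2$. Since $\E|g|^{2d}\le(2n)^d$, we have $\matr(\XX_0)\succeq(2n)^{-d}I$ on the super-symmetric tensors.

The matrix $F$ is an average of matrices that each have independent standard normal entries. So $\E\|F\|_\op\le2n^{d/2}$, and $\|F\|_\op\le3n^{d/2}$ w.h.p. Let $s=(2n)^{-d}/(3n^{d/2})$. Then $X=\matr(\XX_0+s\FF)$ satisfies $0\preceq X\preceq2\matr(\XX_0)$, so $\tr X\le2$. W.h.p.\ $\|\FF\|^2\ge N_{2d}/2\ge\frac12(n/2d)^{2d}$, and then
\[
\tr(FX)\ge\FF\bullet\XX_0+\frac16\Big(\frac{\sqrt n}{8d^2}\Big)^d .
\]
The first term is centered with variance at most one, and the second is at least $cn^{3/5}$. The matrix $X/\tr X$ is feasible for \eqref{sdp}, which proves the lemma.
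\end{proof}

\section{The Phase Transition}

We now return to the two convex models and prove the main theorem.

\begin{theorem}\label{thm:threshold}
There are absolute constants $c,C>0$ such that the following holds for a Gaussian tensor of order $2d\ge4$ and dimension $n\ge2$, as $n+d\to\infty$.
\begin{enumerate}
\item[(i)] If $d\ge Cn^2/L(n)$, then w.h.p.\ the rank-one matrix $\matr(w^{\otimes2d})$ is the unique optimal solution of \eqref{sdp}. It is also the unique optimal solution of \eqref{nnp} for all $\rho$ above a finite value depending on $\FF$.
\item[(ii)] If $d\le cn^2/L(n)$, then $v_d/\|f\|_\infty\to\infty$ in probability. W.h.p.\ neither \eqref{sdp} nor \eqref{nnp}, for any $\rho$, has an optimal solution of rank one.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Here $d\ge n$, so $L(d)\ge L(n)$, and Theorem~\ref{thm:exact} applies with $k=d$. Consider the $d$ operators on $(\RR^n)^{\otimes d}$ that apply $I-ww^\top$ to a single factor. Their average is a Gram matrix of $1-(x\cdot w)^2$, and its kernel is spanned by $w^{\otimes d}$. By \eqref{cert}, we can therefore write $\lambda^*-f=x^{\otimes d}\bullet Sx^{\otimes d}$ on $\Sp$, where $S\succeq0$ has kernel spanned by $w^{\otimes d}$.

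Every $X$ feasible for \eqref{nnp} is super-symmetric with trace one, so $\tr(FX)=\lambda^*-\tr(SX)$. This proves the assertion on \eqref{sdp}. Furthermore $\|X\|_*=1+2\tr X_-$, so the objective of \eqref{nnp} is at most
\[
\lambda^*-\rho-\tr(SX_+)-(2\rho-\|S\|_\op)\tr X_- .
\]
For $\rho>\|S\|_\op/2$, the optimal value is thus $\lambda^*-\rho$, and it is attained only at $\matr(w^{\otimes2d})$.

(ii) Here $n\to\infty$. If $d\le n^{1/10}$, the divergence follows from Lemmas~\ref{lem:small} and~\ref{lem:gauss}(i). Otherwise it follows from Theorem~\ref{thm:lower} with $k=d$, where $m=\min\{d,n^2/d\}$. By \cite[Theorem 2.4]{JMZ}, a feasible rank-one matrix has the form $\matr(x^{\otimes2d})$ with $x\in\Sp$. Its objective values in the two models are at most $\lambda^*$ and $\lambda^*-\rho$. An optimal solution of \eqref{sdp} attains the larger values $v_d$ and $v_d-\rho$.
\end{proof}

The same two bounds identify the level at which the hierarchy terminates. Let $k^*$ be the least $k\ge d$ with $v_k=\lambda^*$.

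\begin{theorem}\label{thm:level}
Fix $\alpha>0$. If $d\ge n^\alpha$, then w.h.p.
\[
c\Big(d+n\sqrt{d/L(d)}\Big)\le k^*\le C\Big(d+n\sqrt{d/L(d)}\Big).
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:exact}. If $d\ge n^2$, the lower bound follows from $k^*\ge d$. Otherwise $n\to\infty$, and eventually $L(d)\ge L(n)/2$. For a small enough constant $c$, every $k$ with $d\le k\le cn\sqrt{d/L(d)}$ satisfies the hypothesis of Theorem~\ref{thm:lower}. If such a $k$ exists, apply that theorem to the largest one. If none exists, use $k^*\ge d$ again.
\end{proof}

Finally, we measure how quickly \eqref{sdp} deteriorates below the threshold.

\begin{theorem}\label{thm:gap}
If $n\log^2n\le d\le cn^2/L(n)$, then w.h.p.
\[
e^{cn^2/d}\,\lambda^*\le v_d\le e^{Cn^2/d}\,\lambda^* .
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound take $k=d$, $b=4n$, $R=1040n/d$ and $T=R\sqrt d\ge1$. The supremum of $|f|$ on $U(y,2R)$ is an $e^{8T^2}$-Lipschitz function of $\FF$. By Lemma~\ref{lem:gauss}(ii), its mean is at most $Ce^{16T^2}\sqrt n$. Take a union bound over the net $\mathcal Y$ from Proposition~\ref{prop:local}. W.h.p.\ we get $|f|\le\lambda/2$ on every $U(y,R)$, where $\lambda=Ce^{16T^2}\Lambda$.

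Then $\lambda-f$ has a holomorphic square root on each of these sets, so it is an $(R,2\lambda)$-local sum of squares. In the present range, $\delta\le\lambda$ w.h.p.\ in Theorem~\ref{thm:global}, and hence $v_d\le2\lambda$. Since $\lambda^*\ge\Lambda/2$ w.h.p.\ and $T^2=1040^2n^2/d$, the bound follows.
\end{proof}

\section{Conclusions}

For large Gaussian tensors, the rank-one phenomenon observed in~\cite{JMZ} holds when the order exceeds a large multiple of $n^2/\log\log n$, and it fails below a small multiple. Below the threshold, exactness is restored at level $O(n\sqrt{d/L(d)})$ of the sum-of-squares hierarchy.

Several questions remain. The constants in our proofs are far from optimal, and the theorems make no prediction for the small instances tested in~\cite{JMZ}. We have not shown that the transition occurs at a single constant. For bounded order, we prove the linear upper bound on the exact level but no matching lower bound. Odd orders and the bi-quadratic relaxation of~\cite{JMZ} are not treated here.

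\end{document}
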